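# Model-free safe learning control with a single static feedback for all bracket-generating systems with three or more inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a safety layer for learning control that uses no model and no memory. Given a bounded open safe set and a number of inputs $m\ge3$, we build one smooth, time-invariant state feedback. When added to any locally bounded learning signal, it keeps the set forward invariant for every control-affine plant that meets two conditions: the drift is bounded and locally Lipschitz, and the smooth input vector fields are independent and bracket generating on the boundary. The plant may be underactuated. Its drift, input matrix, control directions, bracket depth and all bounds are unknown. The feedback vanishes on any prescribed compact subset and is unbounded near the boundary. If the bracket condition fails on an open set, then for some ball and some drift no controller is safe. Fully actuated plants are covered for every $m$, and two-input plants are covered with one auxiliary integrator.

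## I. Introduction

A reinforcement learning (RL) agent must act before it knows the plant. Safe RL therefore needs a mechanism that keeps the state in a given set whatever the agent does. Such mechanisms usually rest on prior knowledge, in the form of a model or a backup controller. This paper asks how much of that knowledge is needed.

One line of work uses control barrier functions [2] or barrier Lyapunov functions [3]. Bandyopadhyay and Bhasin [1] dispense with the backup controller by adding the static term $-\frac\lambda2R^{-1}g^T\nabla B$ to the actor, where $B$ is a barrier function. Cohen and Belta [4] use a related term. This needs no knowledge of the drift, but the input matrix $g$ must be known. The safety proof in [1] also uses positive definiteness of $gR^{-1}g^T$, so it requires as many independent inputs as states. Unmatched uncertainty can be treated when the plant has a known structure, such as strict-feedback form [5].

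A second line of work removes the knowledge of $g$, through Nussbaum gains [6], a search over a dense family of controllers [7], or funnel control and model-free barriers [8], [9]. These designs address linear plants or plants with a relative-degree structure.

For nonholonomic plants, static feedback meets topological obstructions. Brockett's condition for stabilization [10] has counterparts for safety, due to Kvalheim and Koditschek [11] and to de Sa and Ames [12]. The established remedies give the controller a clock or an internal state. Examples are periodic feedback [13], transverse functions [14] and extremum seeking [15]. We know of no published smooth static feedback that is safe for such plants when both the drift and the input matrix are unknown.

We show that the architecture of [1], an actor plus a static term, can work without knowledge of $g$ and without full actuation. The static term is computed from the safe set and the number of inputs.

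*Contributions.* First, for $m\ge3$ or $m=n$, we construct one smooth feedback that keeps a bounded open set invariant for all plants whose input fields are independent and bracket generating on its boundary (Theorem 1). We do not obtain a uniform distance from the boundary. Under bounded perturbations, however, that distance eventually exceeds any prescribed function tending to zero. Second, we show that the bracket condition cannot be dropped (Theorem 2). Third, we extend the result to two-input plants, using one auxiliary state, and to position constraints for mechanical systems.

The proof borrows four ideas. The enumeration of coarse models follows Mårtensson [7]. Small loops that generate bracket motion are classical [13], [14]. Replacing critical points by critical circles is the round-handle idea of Asimov [16], studied in dimension three by Morgan [17]. Labyrinths that force long paths go back to Jorge and Xavier [18]; see also [19]. The main new ingredient is a one-way wall that can be made arbitrarily thin while tolerating a fixed amount of model error (Lemma 5).

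*Notations.* Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean or induced norm. The open ball of radius $\varrho$ about $p$ is $\mathbb B(p,\varrho)$. Vector fields act on functions as derivations. For $X=(X_1,\dots,X_m)$ we write $X\phi=(X_1\phi,\dots,X_m\phi)^T$. An *unknot* is the boundary of a smoothly embedded two-dimensional disc.

## II. Preliminaries

Let $\mathcal C\subset\mathbb R^n$ be nonempty, bounded and open. Its boundary need not be regular. Consider

$$\dot x=f(x)+w(t)+g(x)u,\qquad u=a(t)+k(x),\tag{1}$$

where $u\in\mathbb R^m$ and $m\le n$. Here $w$ is a disturbance, $a$ is the action of the learner, and $k$ is the term to be designed.

**Assumption 1.** The drift $f$ is locally Lipschitz and bounded on $\mathcal C$. The matrix $g$ is smooth on a neighborhood of $\overline{\mathcal C}$.

**Assumption 2.** At each point of $\partial\mathcal C$, the columns $g_1,\dots,g_m$ are independent, and together with their iterated Lie brackets they span $\mathbb R^n$.

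**Assumption 3.** The signals $a$ and $w$ are measurable and bounded on bounded time intervals.

The signal $a$ may come from any algorithm. An actor with projected weights and bounded features, as in [1], satisfies Assumption 3.

**Problem 1 (Model-free static safety).** Find one smooth map $k:\mathcal C\to\mathbb R^m$ such that, for all $f,g,a,w$ satisfying Assumptions 1–3, every solution of (1) that starts in $\mathcal C$ exists and stays in $\mathcal C$ for all $t\ge0$.

**Example 1.** On the unit ball of $\mathbb R^4$, consider

$$\dot x_i=u_i\quad(i=1,2,3),\qquad \dot x_4=x_4+x_1u_2-x_2u_1 .$$

Assumption 2 holds because $[g_1,g_2]=2\partial_4$. For $B=-\log(1-\|x\|^2)$, the vector $g^T\nabla B$ vanishes on the $x_4$-axis. With $a=0$, the barrier-gradient law therefore lets every nonzero state on that axis escape, for every $\lambda$, even though $g$ is known.

We collect the uncontrolled terms in $d=f+w+ga$ and study

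$$\dot x=d(t)+g(x)k(x),\qquad\|d(t)\|\le M.\tag{2}$$

Subsections A–D assume that $m=n$ or $3\le m<n$.

### A. Coarse Models

**Construction 1.** Suppose $m<n$. A *chart* consists of

- vectors $p,\nu\in\mathbb Q^n$ and a rational radius $\varrho>0$;
- a matrix $P\in\mathbb Q^{m\times n}$;
- a rational multiple $Z$ of a formal Lie bracket of length $r\ge2$ in $m$ letters.

The *core* of the chart is the set of pairs $(x,\nu')\in\mathbb B(p,\varrho)\times S^{n-1}$ with $\|\nu'-\nu\|<\varrho$.

Given $g$, put $X=g(Pg)^{-1}$, so that $PX=I$. Let $Z_g$ be the vector field obtained by substituting $X_1,\dots,X_m$ into $Z$. We say that $g$ *fits* the chart with bound $M$ if, on $\mathbb B(p,2\varrho)$, it is smooth, it and its derivatives up to order $r+3$ are bounded by $M$, and

$$\|Pg-I\|\le\tfrac1{10},\qquad|\nu'^TZ_g-1|\le\tfrac1{10}\tag{3}$$

for all unit vectors $\nu'$ with $\|\nu'-\nu\|<\varrho$.

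If $m=n$, we replace $(P,Z)$ by a vector $z\in\mathbb Q^m$, put $r=1$ and $Z_g=gz$, and omit the first inequality in (3).

A *coarse model* is a positive integer $M$ together with finitely many charts whose cores cover $\partial\mathcal C\times S^{n-1}$. By compactness, the cores also cover $\mathcal N\times S^{n-1}$ for some open set $\mathcal N\supset\partial\mathcal C$. A matrix $g$ fits the model if it fits each chart with bound $M$.

**Lemma 1.** *There are countably many coarse models. Every $g$ satisfying Assumptions 1 and 2 fits one of them, and $M$ may be taken arbitrarily large.*

*Proof.* The data are rational, which gives countability. Fix $(p,\nu)\in\partial\mathcal C\times S^{n-1}$. If $m=n$, choose $z$ with $\nu^Tg(p)z=1$.

If $m<n$, choose a complement $W$ of the range of $g(p)$ that is not contained in $\nu^\perp$. Let $P$ be the left inverse of $g(p)$ with kernel $W$. Near $p$, the fields $X_i$ span the same distribution as the $g_i$, so they are bracket generating. Since each $PX_i$ is constant, their brackets of length at least two take values in $W$. These brackets must therefore span $W$ at $p$. Hence some multiple $Z$ of a bracket satisfies $\nu^TZ_g(p)=1$.

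In both cases, continuity gives a chart with nearby rational data that $g$ fits and whose core contains $(p,\nu)$. Take a finite subcover and any large $M$. ∎

The tolerance in (3) is fixed. The rest of the design must work with this tolerance at arbitrarily small scales.

### B. Track Design

In this subsection and the next, fix a chart with $3\le m<n$.

Let $\mathbb G$ be the free nilpotent Lie group of step $r$ on $m$ generators. The *signature* of a path in $\mathbb R^m$ is the element of $\mathbb G$ formed by its iterated integrals up to order $r$. We use the following standard facts [20], [21].

- The signature is multiplicative under concatenation and is inverted by reversal.
- It is continuous under uniform convergence of paths of bounded length.
- Paths in a connected open set, with given endpoints, realize every element of the corresponding fiber of $\mathbb G\to\mathbb R^m$. This is Chow's theorem.
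- The paths at which the signature map is a submersion form a nonempty open subset of $W^{1,1}$.

**Lemma 2.** *There is an unknot $\gamma:\mathbb R/\mathbb Z\to\mathbb R^m$ whose signature, from any base point, is $\exp Z$.*

*Proof.* Smooth embedded arcs are dense in $W^{1,1}$ because $m\ge3$. Choose one, $\beta_0$, at which the signature map is a submersion. Let $Q$ be a thin solid cylinder with axis $\beta_0$. The $C^1$-small smooth variations of $\beta_0$ supported away from its ends stay in $Q$. Their signatures fill a neighborhood of the signature of $\beta_0$ in its fiber.

The complement of $Q$ is connected. By Chow's theorem, we can close $\beta_0$ by a path $\beta_1$ outside $Q$ so that the loop has signature $\exp Z$. An arbitrarily $W^{1,1}$-small change of $\beta_1$ makes the loop smooth and embedded. If $m\ge4$, it is then an unknot.

If $m=3$, finitely many crossing changes outside $Q$ turn it into an unknot. Realize each one by pushing a thin finger of $\beta_1$ along an arc and clasping another strand. As the fingers become thin, they converge uniformly and with bounded length to arcs traversed forward and backward. Their effect on the signature is thus arbitrarily small.

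Finally, vary $\beta_0$ inside $Q$ to restore the signature exactly. This preserves embeddedness and the knot type. A change of base point conjugates the signature, and $\exp Z$ is central. ∎

Choose a flat torus $\mathbb T^m=\mathbb R^m/R_0\mathbb Z^m$ large enough that $\gamma$ and a spanning disc embed in it. Call the image $\Gamma$ of $\gamma$ the *track*, and put $\Delta(\xi)=\operatorname{dist}(\xi,\Gamma)$. Fix a smooth vector field $\tau$ on $\mathbb T^m$ that equals $\gamma'/\|\gamma'\|^2$ on $\Gamma$.

The next lemma removes the oscillation of a function along the track. It is used only in the analysis.

**Lemma 3.** *Let $\phi$ be smooth on $\mathbb R^n$ with bounded gradient, and let $E\subset\mathbb B(p,\varrho)$ be compact. For each small $\rho>0$ and each $g$ that fits the chart with bound $M$, there is a smooth function $\tilde\phi$ on $\mathbb R^n$ such that*

$$|\tilde\phi-\phi|\le C\rho,\qquad\|\nabla\tilde\phi\|\le C,\tag{4}$$

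*and, on $E$, with $\xi=Px/\rho\in\mathbb T^m$,*

$$\big\|X\tilde\phi-\rho^{r-1}(Z_g\phi)\,\tau(\xi)\big\|\le C\big(\Delta(\xi)+\rho^r\big).\tag{5}$$

*The constant $C$ is independent of $g$ and $\rho$, and the smallness threshold for $\rho$ is independent of $g$.*

*Proof.* First treat $\xi$ and $x\in\mathbb B(p,\varrho)$ as independent variables. For $\xi$ near $\Gamma$, let $\gamma(\vartheta)$ be the nearest point of the track. Consider the path that goes straight from $\xi$ to $\gamma(\vartheta)$ and then follows $\gamma(\vartheta+t)$ for $0\le t\le1$. Along it, solve $dy=\rho X(y)\,d\xi$ starting from $x$. Let $y_t$ be the value reached at $\gamma(\vartheta+t)$, and define $b$ by

$$\bar\phi(\xi,x)=\int_0^1\phi(y_t)\,dt=\phi(x)+\rho\,b(\xi,x).$$

Solutions depend smoothly on $(\xi,x,\rho)$, and $\bar\phi=\phi$ at $\rho=0$. Hence $b$ is bounded in $C^2$, uniformly in $g$ and $\rho$.

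At a point with $\xi\in\Gamma$, differentiate $\bar\phi$ along $\sum_ie_i(\partial_{\xi_i}+\rho X_i)$ for a vector $e\in\mathbb R^m$. If $e$ is normal to $\Gamma$, the curve $y_t$ does not change, so the derivative is zero. If $e=\gamma'(\vartheta)$, the curve is shifted in $t$, so the derivative is

$$\phi(y_1)-\phi(y_0)=\rho^rZ_g\phi(x)+O(\rho^{r+1}).$$

This equality follows from Lemma 2 and the Taylor expansion of $\phi(y_1)$ in iterated integrals. Dividing by $\rho$ gives, for $\xi\in\Gamma$,

$$X\phi+\nabla_\xi b+\rho Xb=\rho^{r-1}(Z_g\phi)\tau+O(\rho^r).$$

Multiply $b$ by fixed cutoffs that equal one for $\xi$ near $\Gamma$ and $x$ near $E$. Both the left side and $\tau$ are uniformly Lipschitz in $\xi$. So for $x\in E$ the identity holds at every $\xi$, with an additional error $O(\Delta)$.

Set $\tilde\phi(x)=\phi(x)+\rho\,b(Px/\rho,x)$. Then (4) holds. Since $PX=I$, the left side above equals $X\tilde\phi$, which gives (5). ∎

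### C. Barrier Design

We next separate the two ends of $\mathbb T^m\times\mathbb R$ by a hypersurface that is tangent to the slices $\{s=\text{const}\}$ only along the track.

**Lemma 4.** *There are a smooth function $F:\mathbb T^m\times\mathbb R\to[-1,1]$ and finitely many heights $s_j$ with the following properties.*

1. *$F(\xi,s)=-1$ for $s\le-\frac12$, and $F(\xi,s)=1$ for $s\ge\frac12$.*
2. *On $\{F=0\}$, the gradient $\nabla_\xi F$ vanishes only on the circles $\Gamma\times\{s_j\}$.*
3. *Near such a circle, $F=\pm(s-s_j-q_j(\xi))$. Here $q_j$ and $\nabla q_j$ vanish on $\Gamma$, and the Hessian of $q_j$ is nondegenerate on the normal spaces of $\Gamma$.*

*Proof.* **Step 1: $m=3$.** A *domain* is a compact smooth three-dimensional submanifold of $\mathbb T^3$, possibly empty. Write $N\sim N'$ if there is a smooth function $F$ on $\mathbb T^3\times\mathbb R$, with regular value zero, such that

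- $F$ is independent of $s$ near each end of $\mathbb R$;
- $\{F(\cdot,s)\le0\}$ equals $N$ for $s\ll0$ and $N'$ for $s\gg0$;
- the critical set of the height $s$ on $\{F=0\}$ consists of finitely many unknots at distinct heights, each with nondegenerate normal Hessian.

This is an equivalence relation. Isotopic domains are equivalent. Replacing $F$ by $-F$ shows that equivalent domains have equivalent closed complements.

Let $N\ominus j$ denote $N$ with $j$ small open balls removed from its interior. Let $N\oplus j$ denote $N$ with $j$ small disjoint balls added outside it. When $N$ and its complement are connected, the positions of these balls do not matter up to isotopy.

Take a planar Morse modification in a coordinate half-plane, away from its edge, and rotate it about that edge. The critical point sweeps out a nondegenerate unknot. We use two instances.

(M0) Rotating the birth of a disc shows that $\emptyset$ is equivalent to a small unknotted solid torus.

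(M1) Let an arc outside $N$ join two points of $\partial N$. Choose cylindrical coordinates around the arc in which $N=\{|\xi_3|\ge1\}$. In the half-plane, join the two pieces of $N$ by a band that misses the axis, and rotate. This inserts a cylindrical wall enclosing a cavity. Hence

$$N\sim(N\cup\text{a 1-handle along the arc})\ominus1.$$

Now write $\mathbb T^3=N\cup N'$, where $N$ and $N'$ are genus-three handlebodies with common boundary. Let $N^+$ be $N$ with one more small trivial handle. Up to isotopy, $N^+$ is also obtained by attaching three handles to a small unknotted solid torus. By (M0) and (M1),

$$\emptyset\sim N^+\ominus3\sim N\ominus2.$$

In the same way $\emptyset\sim N'\ominus2$, and taking complements gives $\mathbb T^3\sim N\oplus2$. Applying (M1) to arcs that join $N$ to the two added balls gives $N\oplus2\sim N\ominus2$. Therefore $\mathbb T^3\sim\emptyset$. Let $F_3$ realize this equivalence.

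**Step 2: $m>3$.** Take

$$F(\xi,s)=F_3\Big(\xi_1,\xi_2,\xi_3,\ s+\sum_{i>3}\omega_i(\xi_i)\Big),$$

where the $\omega_i$ are Morse functions on the circle. At a point where $F=0$ and $\nabla_\xi F=0$, regularity gives $\partial_sF_3\ne0$. Hence $\omega_i'(\xi_i)=0$ for all $i>3$. The critical set again consists of finitely many nondegenerate unknots, and their heights are distinct for generic $\omega_i$.

**Step 3: normalization.** Any two embedded discs in $\mathbb T^m$ are ambient isotopic [22, Ch. 8]. Choose a smooth family of diffeomorphisms $\Phi_s$ that is constant near each critical height and there maps $\Gamma$ onto the critical circle. Replace $F(\xi,s)$ by $F(\Phi_s(\xi),s)$. Rescale $s$ so that the zero set lies in $\{|s|<\frac12\}$.

Near each critical circle, the zero set is a graph $s=s_j+q_j(\xi)$. A partition of unity gives a defining function of the same cooriented hypersurface with properties 1–3. ∎

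For $\kappa>0$, define

$$v_\kappa=\nabla_\xi F+\kappa F_s\tau,\qquad F_s=\partial_sF .$$

There are $\eta\in(0,\frac14)$ and $c,C>0$ such that, whenever $|F(\xi,s)|\le2\eta$, $0<\kappa\le c$ and $|s'-s|\le c$,

$$\|v_\kappa\|\ge\tfrac12\max\{\|\nabla_\xi F\|,\|\kappa F_s\tau\|\},\qquad\|v_\kappa\|\ge c(\Delta+\kappa),\tag{6}$$

$$\|\nabla_\xi F(\xi,s')-\nabla_\xi F(\xi,s)\|\le C|s'-s|\,\|\nabla_\xi F(\xi,s)\|.\tag{7}$$

To verify these, first work near a critical circle. There $|F_s|=1$, $\tau\neq0$, the norm $\|\nabla q_j\|$ is comparable to $\Delta$, and $\tau^T\nabla q_j=O(\Delta^2)$. The two summands of $v_\kappa$ are thus nearly orthogonal, which gives (6). The left side of (7) is zero there. Away from the circles, $\|\nabla_\xi F\|$ is bounded below on $\{|F|\le2\eta\}$ for small $\eta$, and both estimates follow.

### D. Controller Design

Fix a chart, a bound $M$, and a smooth function $h$ on $\mathbb R^n$ with compactly supported gradient. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, with compact support in the open set

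$$\big\{x:\ \nabla h(x)\ne0\ \text{ and }\ (x,\nabla h/\|\nabla h\|)\text{ lies in the core}\big\}.\tag{8}$$

We call the feedback in the next lemma a *plate*. It cannot be crossed outward where $\chi=1$. Although its gain is large, it cannot carry the state a long distance in a short time.

**Lemma 5.** *There are $C_*,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$ and every $l\in\mathbb R$, there is a smooth feedback $k$, supported in $\operatorname{supp}\chi\cap\{|h-l|<\delta\}$, such that for every $g$ that fits the chart with bound $M$:*

*(a) Every solution of (2) satisfies $\|x(t_1)-x(t_0)\|\le C_*(\delta+t_1-t_0)$ for $t_0\le t_1$.*

*(b) No solution passes from $\{h=l-\delta\}$ to $\{h=l+\delta\}$ while staying in $\{\chi=1\}$.*

*Proof.* Put $s=(h-l)/\delta$. No constant below depends on $g$, $\delta$ or $l$.

**The case $m=n$.** Take $k=-\alpha z$ with $\alpha=\delta^{-1}\chi\,\theta_1(s)$. Here $\theta_1\ge0$ is smooth, supported in $(-1,1)$, and equal to one near zero. By (3), $\dot h\le C-c\alpha$, which gives (b) for small $\delta$. The same inequality holds almost everywhere for $h$ truncated to $[l-\delta,l+\delta]$. Hence $\int_{t_0}^{t_1}\alpha\,dt\le C(\delta+t_1-t_0)$, and (a) follows.

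**The case $3\le m<n$.** Let $\epsilon>0$ be a small constant, fixed below, and let $\delta\le1$. Set

$$\rho=\epsilon\delta,\qquad\xi=Px/\rho,\qquad\kappa=\epsilon\rho^{r-1}\|\nabla h(x)\|,\qquad v=v_\kappa(\xi,s).$$

Let $\theta:\mathbb R\to[0,1]$ be smooth, supported in $(-2\eta,2\eta)$, and equal to one on $[-\eta,\eta]$. The feedback is

$$k=-\alpha v,\qquad\alpha=\rho^{-2r}\chi(x)\,\theta\big(F(\xi,s)\big).\tag{9}$$

It does not involve $g$. It has the required support by property 1 of Lemma 4.

The function that certifies safety does depend on $g$. Apply Lemma 3 to $h$ with $E=\operatorname{supp}\chi$, and put

$$\tilde s=(\tilde h-l)/\delta,\qquad B_g(x)=F(\xi,\tilde s).$$

By (4), $|\tilde s-s|\le C\epsilon$ and $\rho\|\nabla B_g\|\le C$ everywhere. On $\operatorname{supp}\chi$, the identity $PX=I$ and (5) give

$$\rho XB_g=\nabla_\xi F(\xi,\tilde s)+\kappa\,\frac{Z_gh}{\|\nabla h\|}\,F_s(\xi,\tilde s)\,\tau+O(\epsilon\Delta+\rho\kappa).$$

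We compare this with $v$ at points where $\alpha>0$, using constants independent of $\epsilon$.

- By (6) and (7), replacing $\tilde s$ by $s$ in the first two terms changes them by at most $C\epsilon\|v\|$.
- By (3) and (6), replacing $Z_gh/\|\nabla h\|$ by one then changes them by at most $\frac15\|v\|$.
- By (6) and $\rho\le\epsilon$, the remainder is at most $C\epsilon\|v\|$.

Fix $\epsilon$, independently of $\delta$, so small that

$$\|\rho XB_g-v\|\le\tfrac14\|v\|\quad\text{where }\alpha>0,$$

and so that $|\tilde s-s|\le\frac12$ and $|B_g-F(\xi,s)|\le\eta/2$ everywhere. From now on, constants may depend on $\epsilon$. In particular, (6) gives

$$\|v\|\ge c(\Delta+\rho^{r-1})\quad\text{where }\alpha>0.\tag{10}$$

We have $gk=-\alpha X(Pg)v$ and $\|(Pg)v-v\|\le\frac1{10}\|v\|$. Since $1-\frac14-\frac1{10}-\frac1{40}>\frac12$, every solution of (2) satisfies

$$\rho\dot B_g\le C-\tfrac12\alpha\|v\|^2.\tag{11}$$

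To prove (b), suppose that $\chi=1$ and $|B_g|\le\eta/2$. Then $\alpha=\rho^{-2r}$, and (10) gives $\alpha\|v\|^2\ge c\rho^{-2}$. By (11), $\dot B_g<0$ once $\delta$ is small. Since $B_g=-1$ on $\{h=l-\delta\}$ and $B_g=1$ on $\{h=l+\delta\}$, the passage is impossible.

To prove (a), integrate (11) and use $|B_g|\le1$ to obtain

$$\int_{t_0}^{t_1}\alpha\|v\|^2\,dt\le C(\rho+t_1-t_0).$$

Apply Lemma 3 to each coordinate function. This gives a map $\tilde x$ with $\|\tilde x-x\|\le C\rho$. By (4), (5) and (10),

$$\Big\|\frac{d\tilde x}{dt}\Big\|\le C+C\alpha\|v\|(\Delta+\rho^{r-1})\le C+C\alpha\|v\|^2.$$

Integration yields (a). ∎

A solution can go around a single plate. We now stack plates so that it must make many detours. Because $C_*$ does not depend on $\delta$, each detour takes at least a fixed time.

**Lemma 6.** *Fix a coarse model with neighborhood $\mathcal N$. Let $\mathcal K,\mathcal K'\subset\mathcal C$ be nonempty compact sets with $\mathcal K\subset\operatorname{Int}\mathcal K'$ and $\mathcal C\setminus\mathcal K\subset\mathcal N$. For every $T>0$ there is a smooth feedback $k$, compactly supported in the shell $\operatorname{Int}\mathcal K'\setminus\mathcal K$, with the following property. For every $g$ that fits the model, each solution of (2) needs time greater than $T$ to cross the shell from $\mathcal K$ to $\partial\mathcal K'$.*

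*Proof.* Choose a smooth $h$ that equals zero near $\mathcal K$ and one near the complement of $\operatorname{Int}\mathcal K'$. By Sard's theorem and compactness, there are $0<l_-<l_+<1$ such that $\nabla h\ne0$ on the compact set $A=\{l_-\le h\le l_+\}$.

Let the model have $J$ charts. The corresponding sets (8) cover $A$. Choose cutoffs $\chi_1,\dots,\chi_J$, supported in these sets, such that the interiors of the sets $\{\chi_i=1\}$ still cover $A$. Let $\ell$ be a Lebesgue number of this cover. All these choices are made before $\delta$.

Pack $[l_-,l_+]$ with consecutive intervals of length $4\delta$. At the midpoint $l$ of each interval, place a plate from Lemma 5, using the $J$ charts cyclically. Let $k$ be the sum of these plates. Call each consecutive group of $J$ intervals a *round*.

We first show that a solution remaining in $A$ for a time $t$ traces a set of diameter at most $C'(\delta+t)$, with $C'$ independent of $\delta$. Cut the time interval whenever the solution meets a slab $\{|h-l|\le\delta\}$ other than the one it met last. Only one plate acts on each piece. The slabs are separated by gaps of width $2\delta$ in $h$, where $k=0$. Hence every piece except the last takes time at least $2\delta/(M\sup\|\nabla h\|)$. There are therefore at most $1+Ct/\delta$ pieces, and summing Lemma 5(a) proves the bound.

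A solution that crosses the shell also crosses every round. For each round, choose a time interval in which it goes from the lower end to the upper end while staying strictly between them. These time intervals have disjoint interiors.

On each of them, the path has diameter at least $\ell$. Otherwise it would lie in some $\{\chi_i=1\}$ and cross the plate of chart $i$ in that round, contrary to Lemma 5(b). For $\delta\le\ell/(2C')$, each round thus takes time at least $\ell/(2C')$. The total time is at least

$$\frac{\ell}{2C'}\Big\lfloor\frac{l_+-l_-}{4J\delta}\Big\rfloor,\tag{12}$$

which exceeds $T$ for small $\delta$. ∎

**Remark 1.** For a fixed coarse model and shell, (9) and (12) show that inputs of size $O(T^{2r})$ give safety over the horizon $T$. Here $r$ is the largest bracket length in the model.

### E. Safety Analysis

**Theorem 1.** *Let $\mathcal C\subset\mathbb R^n$ be bounded and open, and let $m=n$ or $3\le m<n$. Let $\mathcal K\subset\mathcal C$ be compact, and let $\mu(t)>0$ tend to zero as $t\to\infty$. There is a smooth map $k:\mathcal C\to\mathbb R^m$, depending only on $(\mathcal C,m,\mathcal K,\mu)$ and vanishing on $\mathcal K$, such that the following statements hold for all $f,g,a,w$ satisfying Assumptions 1–3 and all $x(0)\in\mathcal C$.*

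1. *The solution of (1) exists and stays in $\mathcal C$ for all $t\ge0$. The input is bounded on bounded time intervals.*
2. *If $a$ and $w$ are bounded, then $\operatorname{dist}(x(t),\partial\mathcal C)\ge\mu(t)$ for all sufficiently large $t$.*

*Proof.* Enumerate the coarse models, and let $\mathcal N_i$ be the neighborhood belonging to model $i$. Choose nonempty compact sets $\mathcal K_j$ that exhaust $\mathcal C$, with $\mathcal K\subset\mathcal K_1$ and $\mathcal K_j\subset\operatorname{Int}\mathcal K_{j+1}$. Choose times $T_j\uparrow\infty$ such that

$$\mu(t)\le\operatorname{dist}(\mathcal K_{j+2},\partial\mathcal C)\qquad\text{for }t\ge T_j.\tag{13}$$

Divide the region between $\mathcal K_j$ and $\mathcal K_{j+1}$ into $j$ nested shells. In the $i$-th shell, install the feedback of Lemma 6 for model $i$ and time $T_j$, provided that $\mathcal C\setminus\mathcal K_j\subset\mathcal N_i$. Otherwise install zero. For fixed $i$, the proviso holds for all large $j$, because $\mathcal C\setminus\mathcal N_i$ is compact.

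Let $k$ be the sum of all these feedbacks. Their supports are disjoint and locally finite in $\mathcal C$, so $k$ is smooth. It vanishes on $\mathcal K$.

Now take a plant, signals $a$ and $w$, and a maximal solution in $\mathcal C$, defined on $[0,t^*)$. Suppose that $t^*<\infty$. Then $d=f+w+ga$ is bounded on $[0,t^*)$. By Lemma 1, $g$ fits some model $i$ whose bound $M$ exceeds $\sup\|d\|$.

For large $j$, we have $x(0)\in\mathcal K_j$ and $T_j>t^*$, and the feedback for model $i$ is installed between $\mathcal K_j$ and $\mathcal K_{j+1}$. To leave $\mathcal K_{j+1}$, the solution must cross that shell, where no other feedback acts. By Lemma 6, this takes longer than $T_j$. The solution therefore stays in the compact set $\mathcal K_{j+1}$, which contradicts maximality.

Hence $t^*=\infty$. On each bounded time interval the solution stays in a compact subset of $\mathcal C$, so the input is bounded there.

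If $a$ and $w$ are bounded, one model serves for all times. For all large $j$, the same argument gives $x(t)\in\mathcal K_{j+2}$ for $t\le T_{j+1}$. Applying (13) on $[T_j,T_{j+1}]$ proves the second statement. ∎

**Remark 2.** The controller never determines which model is correct. A shell built for a wrong model may push the state outward, but only across that shell. Infinitely many shells built for a correct model lie beyond it.

**Remark 3.** On $\mathcal K$ the input is exactly the learner's action. A policy whose trajectory stays in $\mathcal K$ therefore keeps both its trajectory and its cost. The theorem makes no claim that the learner converges.

**Remark 4.** The obstructions in [11], [12] concern feedback that is continuous up to the boundary of the invariant set. They do not apply here, since $k$ is defined only on the open set and is unbounded near its boundary.

Without a bracket condition, even exact knowledge of the plant may not suffice.

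**Theorem 2.** *Let $g$ be smooth on a nonempty open set $U$, and suppose that its columns are bracket generating at no point of $U$. Then there are a ball $\mathcal C\subset U$ and a constant vector $f$ such that every solution of $\dot x=f+g(x)u$ starting in $\mathcal C$ leaves it in finite time, for every locally integrable input.*

*Proof.* Choose $p\in U$ at which the span of the columns and their brackets has maximal dimension. Near $p$, this span is an involutive distribution of constant rank less than $n$. By Frobenius' theorem, there is a smooth function $\psi$ near $p$ with $\nabla\psi(p)\ne0$ and $g^T\nabla\psi\equiv0$.

Take $f=\nabla\psi(p)$. On a small ball about $p$, the function $\psi$ is bounded, while $\dot\psi=\nabla\psi^Tf\ge\frac12\|f\|^2$ for every input. ∎

## III. Applications

Theorem 1 applies to Example 1. The same feedback remains safe if the drift is changed, if the inputs are mixed by an unknown invertible matrix, or if the nonholonomic constraint is replaced by any other satisfying Assumptions 1 and 2. We give two further consequences.

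**Corollary 1 (Two inputs).** *Let $m=2$. There is a smooth controller*

$$u=a+k_0(x,\zeta),\qquad\dot\zeta=k_1(x,\zeta),\qquad\zeta(0)=0,$$

*with one scalar state and depending only on $\mathcal C$, that keeps $\mathcal C$ forward invariant whenever Assumptions 1 and 3 hold and the conditions of Assumption 2 hold on all of $\overline{\mathcal C}$.*

*Proof.* Regard $\dot\zeta$ as a third input. The three input fields are independent and bracket generating on $\overline{\mathcal C}\times[-1,1]$. Apply Theorem 1 to $\mathcal C\times(-1,1)$. ∎

Next consider a mechanical system with configuration $q\in\mathbb R^n$ and velocity coordinates $\omega\in\mathbb R^m$:

$$\dot q=G(q)\omega+w(t),\qquad\dot\omega=f_2(q,\omega)+\Lambda(q)u.\tag{14}$$

Suppose that $f_2$ and $\Lambda$ are locally Lipschitz and that $\Lambda+\Lambda^T$ is positive definite. Fully actuated Euler–Lagrange systems, including the manipulator in [1], have this form with $G=I$. For nonholonomic vehicles, $G$ describes the constraint and $w$ describes slip.

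**Corollary 2 (Position constraints).** *Let $m=n$ or $3\le m<n$, let $k$ be the feedback of Theorem 1, and let $b>0$. Put $e=\omega-k(q)$ and*

$$u=a-\frac{e}{b^2-\|e\|^2}.$$

*Suppose that $G$ satisfies the conditions on $g$ in Assumptions 1 and 2, and that Assumption 3 holds. If $q(0)\in\mathcal C$ and $\|e(0)\|<b$, then the solution of (14) exists and satisfies $q(t)\in\mathcal C$ for all $t\ge0$. The control law uses none of $G$, $f_2$ and $\Lambda$.*

*Proof.* Take a maximal solution in $\{q\in\mathcal C,\ \|e\|<b\}$, and suppose that its lifetime is finite. The configuration solves (1) with the bounded signal $e$ in place of $a$. By Theorem 1, it stays in a compact subset of $\mathcal C$. Hence $\omega$, $f_2$, $\Lambda$ and $\frac d{dt}k(q)$ are bounded, and

$$\frac12\frac d{dt}\|e\|^2\le C-\frac{c\|e\|^2}{b^2-\|e\|^2}.$$

Thus $\|e\|$ stays bounded away from $b$, which contradicts maximality. ∎

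The inner loop in Corollary 2 is a standard barrier or funnel step [3], [8].

## IV. Conclusions and Future Work

For plants with at least three independent, bracket-generating inputs, forward invariance during learning requires no model, backup controller, clock or memory. One smooth feedback, built from the safe set and the number of inputs, serves all such plants and leaves the learner untouched on any prescribed compact subset. If the bracket condition fails on an open set, safety can be impossible even with an exact model.

The result is an existence theorem, and the feedback has large gain and fine spatial structure near the boundary. We have not determined whether a single static feedback can also give a uniform distance from the boundary, and hence inputs bounded for all time. Nor have we determined whether the auxiliary state is necessary for underactuated two-input plants. The least actuation needed over a given horizon, for which Remark 1 gives an upper bound, also remains open.

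## References

[1] S. Bandyopadhyay and S. Bhasin, "Safe reinforcement learning control for continuous-time nonlinear systems without a backup controller," arXiv preprint, Sept. 2022.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[4] M. H. Cohen and C. Belta, "Safe exploration in model-based reinforcement learning using control barrier functions," *Automatica*, vol. 147, 2023.

[5] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[6] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

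[7] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[8] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

[9] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[10] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[11] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[12] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[13] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Syst.*, vol. 5, 1992.

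[14] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[15] R. Suttner, "Extremum seeking control for a class of nonholonomic systems," *SIAM J. Control Optim.*, vol. 58, 2020.

[16] D. Asimov, "Round handles and non-singular Morse–Smale flows," *Ann. of Math.*, vol. 102, 1975.

[17] J. W. Morgan, "Non-singular Morse–Smale flows on 3-dimensional manifolds," *Topology*, vol. 18, 1979.

[18] L. P. Jorge and F. Xavier, "A complete minimal surface in $\mathbb R^3$ between two parallel planes," *Ann. of Math.*, vol. 112, 1980.

[19] J. Globevnik, "A complete complex hypersurface in the ball of $\mathbb C^N$," *Ann. of Math.*, vol. 182, 2015.

[20] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*. Cambridge Univ. Press, 2010.

[21] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge Univ. Press, 2019.

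[22] M. W. Hirsch, *Differential Topology*. Springer, 1976.
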